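# Monotonic Discounted Integer Programs with Two Variables per Inequality in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds the least *integer* solution, in a box of side $R$, of $m$ constraints $x_u\ge f(x_v)$. Each $f$ is an arbitrary integer function with $f(t+1)-f(t)\in\{0,1\}$, accessible only by evaluation. The algorithm uses $m\log^{O(1)}(mR)$ evaluations and arithmetic operations. This extends nearly linear negative-weight shortest paths from translations to all monotonic nonexpansive maps, with no convexity assumption. In particular, integer programs $\min(\sum x_i|S)$ with constraints $x_i\ge\lambda x_j+\beta$, $0<\lambda<1$, are solved exactly in linear time, up to factors polylogarithmic in $m$, $|\beta|$ and $1/(1-\lambda)$.

A second algorithm, given the real optimum of such a program, finds its integer optimum in $m\log^{O(1)}m$ operations, whatever the coefficients. These integer programs are therefore strongly polynomial when rounding counts as one operation. As applications, we obtain nearly linear algorithms for deterministic decision processes with nonlinear discounting and for the minimum initial credit problem.

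## 1 Introduction

Few classes of integer programs are known to be tractable when both the dimension and the coefficients are unrestricted. Two variables per inequality do not suffice. Lagarias [13] proved that integer feasibility is NP-complete even for monotonic constraints $x_i\ge\lambda x_j+\beta$ with $\lambda>0$. The general algorithm for such systems, due to Hochbaum and Naor [10], is pseudopolynomial; see also [3]. Polynomial algorithms are known for difference constraints, also when combined with congruences whose moduli divide one another [16].

Andersson and Vorobyov [1] studied *monotonic discounted* (MD2) systems, in which $0<\lambda<1$, over the reals. With $n$ variables and $m$ constraints, they found the least solution in $O(mn^2)$ time for equal discounting factors and in $O(mn^2\log m)$ time in general. They asked whether the gap to the $O(m)$ cost of finding a feasible solution can be narrowed. Later strongly polynomial bounds include $O(mn)$ for equal factors [15] and $\tilde O(mn+n^{3/2}m^{3/4})$ expected time in general [12]. An interior point method reaches high accuracy in $\tilde O(m+n^{3/2})$ time [11].

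These algorithms do not solve the integer problem, and rounding their output does not help. Consider
$$x_1\ge\lambda x_2+\tfrac12,\qquad x_2\ge\lambda x_1-\tfrac12 .$$
The real optimum lies in $[-\frac12,\frac12]^2$, but every integer solution has a coordinate of at least $1/(2(1-\lambda))$. Rounding can thus create a cycle that forces an exponentially long climb.

In this paper we close the gap up to polylogarithmic factors, in the weakly polynomial sense, and we do so for the integer problem. We use only that the map $t\mapsto\lceil\lambda t+\beta\rceil$ has increments $0$ or $1$.

First, in Section 3 we find the least solution of *any* system of such maps in a box of side $R$, using $m\log^{O(1)}(mR)$ operations (Theorem 3.5). We measure how far each variable must rise above a current estimate, and call this its height. At sixteen equally spaced heights we freeze the constraints into difference constraints and cover the graph by clusters of small diameter. A cluster containing a negative cycle can be lifted almost to that height. A cluster without one is either lifted in the same way or can be handled by Dijkstra's algorithm slightly above that height. Each variable is then left with one narrow window of heights, and a single recursive call treats all windows together. The hypothesis on the increments cannot be relaxed: if the increment $2$ is allowed, one constraint already requires $\Omega(R)$ evaluations.

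Second, in Section 4 we return to MD2-systems and remove the dependence on the coefficients. Given the real optimum, the integer optimum costs $m\log^{O(1)}m$ further operations, with rounding counted as one (Theorem 4.4). Applications are given in Section 5.

**Relation to Shortest Paths and Fixed Points.** For maps $t\mapsto t+\beta$ our problem is negative-weight shortest paths. It was solved in nearly linear time for integer weights by Bernstein, Nanongkai and Wulff-Nilsen [2], later deterministically [7, 14], and recently in almost linear time for real weights [8]. We use [7] as a subroutine, and we borrow the scaling scheme of [2] and the clustering of [7, 14]. Those algorithms stop at a negative cycle, and they rely on the invariance of potentials under shifts. Here a negative cycle must be followed until it ceases to be negative, and edge weights change as the variables move. The lifting step and its analysis are our contribution.

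General polynomial algorithms for fixed points of $\ell_\infty$-contractions have also appeared recently; see [4] for an account. They allow any number of variables per constraint, but their running times are polynomials of high degree. We know of no earlier nearly linear bound for the systems treated here, and of no earlier strongly polynomial algorithm for integer MD2-programs.

## 2 Preliminaries

Vectors are compared componentwise, and $x+\tau$ adds the scalar $\tau$ to every coordinate. We assume $m\ge n\ge2$. Arithmetic operations, comparisons, rounding, and evaluations of the given maps cost one step each.

**Definition 2.1 (Monotonic Nonexpansive Constraints)** *A function $f:\mathbb Z\to\mathbb Z$ is an* MN-map *if $f(t+1)-f(t)\in\{0,1\}$ for all $t$. An* MN2-system *is a directed multigraph $G=(V,E)$ with an MN-map $f_e$ on each edge. The edge $e=(v,u)$ represents the constraint $x_u\ge f_e(x_v)$. Its* slack *at $x\in\mathbb Z^V$ is*
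$$s_e(x)=x_u-f_e(x_v).$$
*The vector $x$ is* $\varepsilon$-feasible *if all slacks are at least $-\varepsilon$, and a* solution *if it is $0$-feasible.* □

Edges point in the direction in which lower bounds propagate, opposite to the convention of [1]. A map $f$ is an MN-map exactly when both $f(t)$ and $t-f(t)$ are nondecreasing. MN-maps are closed under composition, under adding constants, and under minima and maxima with constants.

The componentwise minimum of two solutions is a solution. Hence, if some solution lies above a given vector, there is a least such solution. It minimizes every linear function with positive coefficients.

**Integer MN2-Least Element Problem.**

**Given:** an MN2-system and integer vectors $l\le r$ with $r\le l+R$.

**Find:** the least solution $x$ with $l\le x\le r$, or report that there is none. □

The *weight at $x$* of a walk is the sum of the slacks $s_e(x)$ along it.

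**Proposition 2.2** *In every MN2-system the following hold.*

1. *The slack $s_e(x+\tau)$ is nondecreasing in $\tau$.*
2. *The weight at $x$ of a closed walk is a nondecreasing function of the coordinates of $x$ on the walk.*
3. *Suppose no cycle is negative at $x$. Let $-p_u$ be the least weight of a path ending in $u$, the empty path included. Then $x+p$ is a solution.*
4. *Let $x$ be $\varepsilon$-feasible, and give the edges the lengths $s_e(x)+\varepsilon$. Suppose a closed walk is negative at $x$, and $w$ is at distance at most $a$ from each of its vertices. Then every solution $y$ has $y_w\ge x_w-a$.*

**Proof.**

1. We have $s_e(x+\tau)=x_u-x_v+(t-f_e(t))$ with $t=x_v+\tau$.
2. The weight equals $\sum(x_v-f_e(x_v))$, summed over the edges $e=(v,u)$ of the walk.
3. Since $p\ge0$, we have $f_e(x_v+p_v)\le f_e(x_v)+p_v=x_u-s_e(x)+p_v\le x_u+p_u$.
4. The walk is nonnegative at $y$, so by 2 one of its vertices $v$ has $y_v>x_v$. Moreover, for any edge $e=(v,u)$ and $b\ge0$, the inequality $y_v\ge x_v-b$ implies
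$$y_u\ge f_e(x_v)-b\ge x_u-b-(s_e(x)+\varepsilon).$$
Apply this along a shortest path to $w$. □

To *relax* $e=(v,u)$ in a vector $y$ is to set $y_u\leftarrow\max(y_u,f_e(y_v))$. Relaxations never take $y$ above a solution that dominates it.

The next operation is Dijkstra's algorithm. Its use for linear discounted constraints appears in [5], where the idea is attributed to Madani.

**Proposition 2.3 (Pull-Up)** *Given a solution $\psi$ and any vector $y$, one can perform relaxations in $y$, in $O((|V|+|E|)\log m)$ time, after which $\max(y,\psi)$ is a solution.*

**Proof.** Give $v$ the key $y_v-\psi_v$. Repeatedly select an unscanned vertex with the largest positive key and relax its outgoing edges. Since
$$f_e(y_v)-\psi_u\le f_e(\psi_v)+(y_v-\psi_v)-\psi_u\le y_v-\psi_v,$$
the selected keys never increase, and a scanned vertex is never raised again. At the end, edges with a scanned tail are satisfied by $y$. Every other edge has $y_v\le\psi_v$ and is satisfied by $\psi$. □

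We call this a *pull-up with reference $\psi$*. It has the following consequence. Suppose $y_v\ge t$ beforehand, and the maps along a walk from $v$ to $u$ take $t$ to $t'$. Then $y_u\ge t'$ afterwards, provided that $t'>\psi_u$ or $y_u\ge\psi_u$.

**Theorem 2.4 (Haeupler, Jiang and Saranurak [7]; see also [14])** *Given a digraph with $m$ edges and integer weights of absolute value at most $W$, a deterministic algorithm either reports a negative cycle or computes all distances from a source, in $m\log^{O(1)}(mW)$ time.* □

With an added source, this computes the vector $p$ of Proposition 2.2(3), or finds that a negative cycle exists.

### 2.1 Covering Short Walks

Let $\operatorname{vol}(U)=\sum_{v\in U}(\deg v+2)$, with total degrees taken in $G$. The following is a version of the path covers of [7] and the padded decompositions of [14]. We prove the form that we need.

**Proposition 2.5** *There is a number $D=O(\log^2m)$, $D\ge1$, with the following property. Given nonnegative edge lengths and $\ell>0$, one can compute in $O(m\log^2m)$ time a sequence $C_1,\dots,C_q$ of vertex sets, called* clusters*, such that:*

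1. *$\sum_i\operatorname{vol}(C_i)=O(m)$;*
2. *the distance in $G$ from any vertex of a cluster to any other is at most $D\ell$;*
3. *the vertex sequence of every walk of length at most $\ell$ splits into consecutive blocks, which lie in clusters of strictly increasing index.*

**Proof.** Put $\theta=1/(8+\lceil\log_2\operatorname{vol}(V)\rceil)$. We define a sequence $\operatorname{Cover}(U)$ for the walks in $G[U]$. It is empty if $U=\emptyset$.

Otherwise pick $u\in U$, and let $B_i$ be the set of vertices at distance at most $i\ell$ from $u$ in $G[U]$. Take the first $i\ge0$ with $\operatorname{vol}(B_{i+1})\le(1+\theta)\operatorname{vol}(B_i)$. Then $i=O(\log^2m)$. Put $A^+=B_i$ and $\hat A^+=B_{i+1}$. Define $A^-$ and $\hat A^-$ likewise from distances *to* $u$. Output one of the following sequences.

- If $\operatorname{vol}(A^+)\le\frac23\operatorname{vol}(U)$: $\operatorname{Cover}(U\setminus A^+)$, then $\operatorname{Cover}(\hat A^+)$.
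- If $\operatorname{vol}(A^-)\le\frac23\operatorname{vol}(U)$: $\operatorname{Cover}(\hat A^-)$, then $\operatorname{Cover}(U\setminus A^-)$.
- If neither holds: $\operatorname{Cover}(U\setminus A^+)$, then the cluster $\hat A^+\cap\hat A^-$, then $\operatorname{Cover}(\hat A^+\setminus A^-)$.

A walk of length at most $\ell$ stays in $\hat A^+$ from its first visit to $A^+$ onwards. It also stays in $\hat A^-$ until its last visit to $A^-$. This gives 3 by induction. Property 2 follows by passing through $u$.

Let $k(U)=\log_{4/3}\operatorname{vol}(U)$. We claim that the output has volume at most $(1+2\theta)^{k(U)}\operatorname{vol}(U)$, which implies 1. In the first two cases, a part $A$ of $U$ is replaced by $\hat A$, where $\operatorname{vol}(\hat A)\le(1+\theta)\operatorname{vol}(A)$ and $k(\hat A)\le k(U)-1$. In the third case the three sets have total volume at most $(1+2\theta)\operatorname{vol}(U)$, and both recursive calls have $k\le k(U)-1$. The claim follows by induction.

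For the running time, alternate the steps of the two Dijkstra searches, and stop as soon as one of them establishes its case. The first two cases then cost $O(\operatorname{vol}(\hat A)\log m)$, with $A$ deleted from $U$ in place. The third costs $O(\operatorname{vol}(U)\log m)$. The same induction, with an additional factor $k(U)\log m$, gives the time bound. □

## 3 Nonexpansive Constraints

The main step is a procedure that turns an $\varepsilon$-feasible vector into an $\varepsilon/2$-feasible one without passing the least solution.

### 3.1 Algorithm 1

Fix positive integers $\varepsilon,\eta,L$ with $\varepsilon\ge16$ and $4L\eta\le\varepsilon\le8L\eta$. The procedure receives an MN2-system $f$, an $\varepsilon$-feasible vector $x$, and an integer $\Delta$. Its precondition is that the least solution $x^*\ge x$ exists and
$$x^*\le x+\Delta,\qquad \varepsilon\le\Delta\le\min(\eta^2,2^L).\tag{1}$$

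If $\Delta\ge16\varepsilon$, put $d=\lfloor\Delta/16\rfloor$ and $\ell=d/D$. Then $d\ge\varepsilon$ and $\Delta<17d$. For $j=0,\dots,15$, apply Proposition 2.5 with the lengths $s_e(x+jd)+\varepsilon$, which are nonnegative by Proposition 2.2(1). Call the resulting sequence the *cover of level $j$*.

**Definition 3.1** *A cluster $C$ of level $j$ is* cold *if $G[C]$ has no negative cycle at $x+jd$, and the vector $p$ of Proposition 2.2(3), computed in $G[C]$ at $x+jd$, satisfies $p\le d$. In this case put $\psi^C=x+jd+p$ on $C$. All other clusters are* hot. □

For a cold cluster, $\psi^C$ solves the constraints of $G[C]$, and $\psi^C\le x+(j+1)d$.

After a recursive call has returned a vector $\varphi$ and a tolerance $\kappa$, the procedure works with the *damped* maps
$$g_e(t)=f_e\Bigl(t-\Bigl\lfloor\frac{t-x_v}{h}\Bigr\rfloor\Bigr)-\kappa,\qquad e=(v,u),\quad h=\lceil\Delta/\eta\rceil .$$
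This is an integer version of Halpern's anchoring [9]. These are MN-maps, and $g_e(t)\le f_e(t)-\kappa$ for $t\ge x_v$. We also use
$$\hat g_e=\min(g_e,\;x'_u+5d),\qquad H=\lceil2h\ln\Delta\rceil,\qquad T=1+\lceil(\Delta+2\varepsilon H)/\ell\rceil,$$
where $x'$ is computed in lines 4–7 below.

**Algorithm 1:** Reduces the violation of an MN2-system.

**Input:** A system $f$, an $\varepsilon$-feasible vector $x$, and $\Delta$ satisfying (1).

**Output:** A vector $y$ with $x\le y\le x^*$, and a number $\kappa'$ such that $y$ is $\kappa'$-feasible.

```
REFINE(f, x, Δ)
(1)  if Δ < 16ε
(2)      φ ← x;  κ ← 0;  y ← φ
(3)      repeat H times: relax every edge under g
(4)  else compute the sixteen covers and classify their clusters;  x′ ← x
(5)      foreach hot cluster C, of level j, and each u ∈ C
(6)          x′_u ← max(x′_u, x_u + (j − 2)d)
(7)      pull up x′ under the maps f_e − ε, with reference x
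(8)      (φ, κ) ← REFINE(maps min(f_e, x′_u + 6d), x′, 6d);  y ← φ
(9)      repeat T times                                    ▷ one round
(10)         pull up y in G under ĝ, with reference φ
(11)         foreach level j, and each cluster C of level j in order
(12)             if C is hot: pull up y in G[C] under ĝ, with reference φ
(13)             else: pull up y in G[C] under g, with reference ψ^C
(14)             relax under g every edge with tail in C
(15)         relax every edge under g
(16) return (y, κ + 2η)
```

Since $6d\le3\Delta/8$, there are at most $L$ nested calls. Thus every returned tolerance is at most $2L\eta\le\varepsilon/2$.

We prove correctness by induction on the depth of recursion. The first point is that lifting never overshoots.

**Proposition 3.2** *The call in line 8 satisfies its precondition, and $x\le x'\le\varphi\le x^*$. Each reference in lines 10–13 solves the system for which it is used.*

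**Proof.** Let $C$ be a hot cluster of level $j$. If $G[C]$ has a negative cycle at $x+jd$, every vertex of $C$ is within distance $d$ from each vertex of that cycle.

Otherwise $G[C]$ has a path of weight less than $-d$. Close it by a shortest return path in $G$. The return path has length at most $d$, and hence weight at most $d$. We obtain a negative closed walk, and every vertex of $C$ is within distance $2d$ from each of its vertices.

In both cases Proposition 2.2(4), applied at $x+jd$, gives $x^*\ge x+(j-2)d$ on $C$. So $x'\le x^*$ after line 6. Line 7 preserves this inequality and makes $x'$ $\varepsilon$-feasible.

The capped system in line 8 has the solutions $x'+6d$ and $x^*$, both above $x'$. Thus (1) holds for the call, and by induction $x'\le\varphi\le x^*$. By induction and $\kappa\le\varepsilon\le d$, we also have
$$\hat g_e(\varphi_v)\le\min\bigl(f_e(\varphi_v),\,x'_u+6d\bigr)-\kappa\le\varphi_u .$$
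Finally, $\psi^C\ge x$ solves $f$ on $G[C]$, and therefore solves $g$ there. □

In either branch of the algorithm, let $z$ be the least solution of $g$ above $\varphi$. Since $x^*$ is such a solution, $z\le x^*$. The algorithm changes $y$ only by relaxations under $g$ or $\hat g\le g$. Hence at all times
$$x\le\varphi\le y\le z\le x^*\le x+\Delta.\tag{2}$$

**Proposition 3.3** *For every vertex $u$ there is a walk $v_0,\dots,v_k=u$ with $k\le H$ edges $e_1,\dots,e_k$ such that the values*
$$t_0=\varphi_{v_0},\qquad t_i=g_{e_i}(t_{i-1})$$
*satisfy $\varphi_{v_i}\le t_i\le z_{v_i}$ and $t_k\ge z_u-\eta$.*

**Proof.** Define $\Phi(y)_u=\max(\varphi_u,\max_{e=(v,u)}g_e(y_v))$. By minimality, $\Phi(z)=z$. The iterates $\Phi^i(\varphi)$ lie between $\varphi$ and $z$. Let $\gamma_i$ be the largest coordinate of $z-\Phi^i(\varphi)$, so that $\gamma_0\le\Delta$.

The definition of $g$ gives $g_e(t+\gamma)-g_e(t)\le\gamma-\lfloor\gamma/h\rfloor$ for $\gamma\ge0$. Hence $\gamma_{i+1}\le\gamma_i-\lfloor\gamma_i/h\rfloor$. This is at most $(1-\frac1{2h})\gamma_i$ as long as $\gamma_i\ge h$. Therefore $\gamma_H\le h$, and $h\le\eta$ by (1). Tracing back the maxima that define $\Phi^H(\varphi)_u$ yields the walk. □

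Such a walk may be exponentially long. The next proof shows that $T$ rounds nevertheless traverse it.

**Proposition 3.4** *Algorithm 1 is correct. Including its recursive calls, it uses $O(mL^3\log^3m)$ operations and $O(L)$ batches of shortest path computations, each batch on graphs of total size $O(m)$.*

**Proof.** We first show that $y\ge z-\eta$ on termination. Fix a walk from Proposition 3.3. If $\Delta<16\varepsilon$, line 3 traverses it, so assume $\Delta\ge16\varepsilon$.

*Heights and costs.* Define the *heights* $\delta_i=t_i-x_{v_i}\in[0,\Delta]$ and the *costs* $c_i=\delta_{i-1}-\delta_i+2\varepsilon$. Since $t_i\le f_{e_i}(t_{i-1})$, we have
$$\delta_{i-1}-\delta_i\ \ge\ s_{e_i}(x+\delta_{i-1})\ \ge\ -\varepsilon .$$
It follows that
$$c_i\ge|\delta_i-\delta_{i-1}|,\qquad\text{and}\qquad c_i\ge s_{e_i}(x+jd)+\varepsilon\quad\text{whenever }jd\le\delta_{i-1}.\tag{3}$$
The total cost telescopes and is at most $\Delta+2\varepsilon H$.

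*Pieces.* Cut the walk greedily into maximal *pieces* of cost at most $\ell$, separated by single edges. A piece may consist of one vertex. Each piece but the last, together with the following edge, costs more than $\ell$. So there are at most $T$ pieces.

Say that position $i$ is *reached* when $y_{v_i}\ge t_i$. Position $0$ is reached initially. We claim that if the first position of a piece is reached at the start of a round, then its last position is reached before line 15. That line then reaches the first position of the next piece.

Let $\mu$ be the least height on the piece. By (3), all its heights are at most $\mu+\ell\le\mu+d$.

*Case $\mu\le d$.* All values on the piece satisfy $t_i\le x'_{v_i}+2d$. Thus $\hat g$ and $g$ produce the same values along it. Since $y\ge\varphi$, line 10 reaches its last position.

*Case $\mu>d$.* Choose $j\in\{0,\dots,15\}$ with $(j+1)d<\mu\le(j+2)d$. By (3), the piece has length at most $\ell$ in the lengths of level $j$. It therefore splits into blocks lying in clusters of that level, in the order in which line 11 visits them. Consider a block in a cluster $C$, and suppose its first position has been reached when $C$ is visited.

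- If $C$ is cold, every value in the block exceeds $x_{v_i}+(j+1)d\ge\psi^C_{v_i}$. So line 13 reaches the last position of the block.
- If $C$ is hot, line 6 ensured that $x'\ge x+(j-2)d$ on $C$. Every value in the block is at most $x_{v_i}+(j+3)d\le x'_{v_i}+5d$. So $\hat g$ and $g$ produce the same values along it, and line 12 reaches its last position.

Line 14 then reaches the first position of the next block. This proves the claim, and hence $y\ge z-\eta$.

*Feasibility.* By (2), the damping moves the argument $z_v$ by at most $\Delta/h\le\eta$. For every edge $e=(v,u)$,
$$f_e(y_v)\le f_e(z_v)\le g_e(z_v)+\kappa+\eta\le z_u+\kappa+\eta\le y_u+\kappa+2\eta .$$
Together with (2), this proves correctness.

*Running time.* We have $H=O(L\Delta/\eta)$ and $\varepsilon/\eta=O(L)$. Thus $H=O(L^2)$ in line 3, and $T=O(L^2\log^2m)$ in line 9. A round takes $O(m\log m)$ time by Propositions 2.3 and 2.5(1). Classifying the clusters takes one batch of shortest path computations. Nested caps are stored as a single vector, so evaluations remain of unit cost. There are at most $L$ calls. □

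### 3.2 The Exact Solution

**Theorem 3.5** *The Integer MN2-Least Element Problem can be solved deterministically with $m\log^{O(1)}(mR)$ operations and evaluations of the maps.*

**Proof.** *Normalization.* Translate the variables so that $l=0$, and let $R$ be a power of two. Clamp the argument of each $f_e$, $e=(v,u)$, to $[0,r_v]$ and its value to $[0,r_u]$. The new system has the solution $r$. Let $x^*$ be its least nonnegative solution.

Any original solution in the box solves the new system and so dominates $x^*$. If there is one, the upper clamps are inactive at $x^*$, and $x^*$ is the answer. It thus suffices to compute $x^*$ and test it in the original system.

*Scaling.* Let $S$ be the least power of two with $S\ge2^{10}n^2RL^2$, where $L=\log_2(SR)\ge1$. Then $L=O(\log(nR))$. Interpolate the maps:
$$F_e(Sq+j)=Sf_e(q)+j\bigl(f_e(q+1)-f_e(q)\bigr),\qquad0\le j<S .$$
These are MN-maps, and $Sx^*$ solves them.

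Start with $x=0$ and $\varepsilon=SR$. While $\varepsilon>S/(4n)$, put $\eta=\lfloor\varepsilon/(4L)\rfloor$, replace $x$ by the vector returned by REFINE$(F,x,SR)$, and halve $\varepsilon$. We have $\eta\ge S/(32nL)$, so $\eta^2\ge SR$ and (1) holds. By Proposition 3.4, $x$ remains $\varepsilon$-feasible for $F$, and $0\le x\le Sx^*$.

*Rounding.* At the end $\varepsilon\le S/(4n)$. Write $x_v=Sq_v+j_v$ with $0\le j_v<S$. One of the $n+1$ intervals $[1+i\varepsilon,\,1+(i+1)\varepsilon)$, $0\le i\le n$, contains no $j_v$. Call it $[b,b+\varepsilon)$, and note that $1\le b\le S-\varepsilon$. Put $X_v=q_v+1$ if $j_v\ge b$, and $X_v=q_v$ otherwise. Then $0\le X\le x^*$.

Consider an edge $e=(v,u)$.

- If $f_e(X_v)=f_e(q_v)$, then $x_u\ge Sf_e(q_v)-\varepsilon\ge S(f_e(q_v)-1)+b$. Hence $X_u\ge f_e(q_v)$.
- Otherwise $f_e(X_v)=f_e(q_v)+1$ and $j_v\ge b+\varepsilon$. Then $x_u\ge Sf_e(q_v)+j_v-\varepsilon\ge Sf_e(q_v)+b$. Hence $X_u\ge f_e(q_v)+1$.

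So $X$ is a solution, and $X=x^*$.

There are $O(L)$ phases, and all shortest path weights have $O(L)$ bits. The total is $O(mL^4\log^3m)$ operations and $O(L^2)$ batches, to which Theorem 2.4 applies. □

No such bound is possible if increments in $\{0,1,2\}$ are allowed. Take the single constraint $x\ge f(x)$, where $f(t)=t+1$ except possibly at one point $t_0$ with $f(t_0)=t_0$. Deciding feasibility is an unstructured search for $t_0$, which needs $\Omega(R)$ evaluations.

## 4 Discounted Constraints

An MD2-constraint $x_u\ge\lambda_ex_v+\beta_e$ on integers is given by the MN-map $f_e(t)=\lceil\lambda_et+\beta_e\rceil$. As in [1], a system is *full* if every variable is the left-hand side of some constraint. Coefficients are rational.

**Theorem 4.1** *Let a full MD2-system have $\lambda_e\le\lambda<1$ and $|\beta_e|\le W$, where $W\ge1$. Its least integer solution can be computed deterministically in $m\log^{O(1)}(mW/(1-\lambda))$ operations.*

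**Proof.** Put $B=\lceil W/(1-\lambda)\rceil$. The constant vector $B$ is a solution. The smallest coordinate $x_u$ of any solution satisfies $x_u\ge\lambda_ex_u+\beta_e$ for some $e$, so it is at least $-B$. Apply Theorem 3.5 to the box $[-B,B]^V$. □

Theorem 3.5 also decides integer feasibility in a box when all slopes lie in $(0,1]$. By negating the variables, it does the same when all slopes are at least $1$.

We now remove the dependence on $W$ and $\lambda$. Let $\xi$ be the least real solution of a full MD2-system, and let $x^*$ be its least integer solution. Then $x=\lceil\xi\rceil$ satisfies $x\le x^*$. It is also $1$-feasible, because $\lambda_ex_v+\beta_e\le\xi_u+1$. We will locate $x^*$ in a box of side $O(n^2)$.

### 4.1 Algorithm 2

For integers $\tau\ge0$, the slack
$$s_e(x+\tau)=x_u-x_v+\lfloor(1-\lambda_e)(x_v+\tau)-\beta_e\rfloor\tag{4}$$
is at least $-1$ and increases to infinity in unit steps. Call $e$ *short at $\tau$* if this slack is less than $n$. A simple cycle that is negative at $x+\tau$ consists of short edges.

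An *event* is a pair $(e,\tau)$ such that $e$ is short at $\tau$ and its slack increases from $\tau$ to $\tau+1$. Each edge has at most $n+1$ events. By (4), one can count the events of an edge in an interval, and find their median, in $O(1)$ operations.

The following search splits vertices and levels simultaneously, in the manner of Tarjan's clustering by strong components [17]. Given $U\subseteq V$ and an interval $I$, consider the events $(e,\tau)$ with $e$ in $G[U]$ and $\tau\in I$. If there are none, SEARCH$(U,I)$ returns. Otherwise it performs these steps.

**(i)** Take the median event level of each edge that has such events, weighted by their number. Let $\tau$ be a weighted median of these levels. At least a quarter of the events are at levels $\le\tau$, and at least a quarter are at levels $\ge\tau$.

**(ii)** Compute the strong components of the edges of $G[U]$ that are short at $\tau$. Let $U'$ be the union of those containing a cycle that is negative at $x+\tau$.

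**(iii)** Set $x'_u\leftarrow\max(x'_u,\,x_u+\tau-n^2)$ for all $u\in U'$.

**(iv)** Call SEARCH$(U',I\cap(\tau,\infty))$ and SEARCH$(U\setminus U',I\cap(-\infty,\tau))$.

Algorithm 2 starts with $x'=x$ and runs SEARCH$(V,[0,\infty))$. It then pulls up $x'$ under the maps $f_e-1$, with reference $x$. Finally it applies Theorem 3.5 to the box $[x',\,x'+n^2+2n]$.

**Proposition 4.2** *Let $K$ be a simple cycle that is negative at $x$, and let $\tau_K$ be the largest $\tau$ for which it is negative at $x+\tau$. After the search, some vertex $v$ of $K$ has $x'_v\ge x_v+\tau_K-n^2$.*

**Proof.** Some edge of $K$ has an event at $\tau_K$. Consider a call in which $K$ lies in $G[U]$ and $\tau_K\in I$; the first call is one. This call chooses a pivot $\tau$.

If $\tau\le\tau_K$, then $K$ lies in $G[U']$. Either $\tau=\tau_K$ and we are done, or we continue with the first recursive call. If $\tau>\tau_K$, either $K$ meets $U'$ and we are done, or we continue with the second. The recursion is finite, so the claim follows. □

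**Proposition 4.3** *After the pull-up, $x'\le x^*\le x'+n^2+2n$.*

**Proof.** In the lengths $s_e(x+\tau)+1$, every component in step (ii) has diameter at most $n^2$. By Proposition 2.2(4), step (iii) preserves $x'\le x^*$. The pull-up preserves this too, and makes $x'$ $1$-feasible.

Put $y=x'+n^2+n$ and $\delta=y-x\ge0$. Suppose a simple cycle $K$ is negative at $y$. For its edges $e=(v,u)$,
$$\delta_u-\delta_v=s_e(y)-s_e(x+\delta_v)\le s_e(y)+1 .$$
The terms $s_e(y)+1$ are nonnegative, and their sum over $K$ is at most $n-1$. So $\delta$ varies by less than $n$ on $K$.

Let $\tau$ be the minimum of $\delta$ on $K$. By Proposition 2.2(2), $K$ is negative at $x+\tau$ and at $x$, so $\tau\le\tau_K$. Proposition 4.2 now gives a vertex of $K$ with $\delta_v\ge\tau+n$, a contradiction.

Thus no cycle is negative at $y$. All slacks at $y$ are at least $-1$, so Proposition 2.2(3) gives an integer solution below $y+n$. □

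**Theorem 4.4** *Given a full MD2-system and its least real solution, Algorithm 2 deterministically finds its least integer solution in $m\log^{O(1)}m$ operations, with rounding counted as one operation. All numbers have size polynomial in the input.*

**Proof.** Correctness follows from Proposition 4.3. The search has depth $O(\log m)$ by step (i), and calls of equal depth have disjoint vertex sets. Step (ii) uses Theorem 2.4 with weights in $[-1,n]$. The last step uses Theorem 3.5 with $R=n^2+2n$.

Event levels are obtained directly from (4). All other values arise from these levels, from $x$, and from evaluations of the maps, and have polynomial size. □

Computing $\xi$ by [1], [15] or [12] gives the following strongly polynomial bounds for integer MD2-programs, in the model with rounding:

- $O(mn^2\log m)+m\log^{O(1)}m$ in general;
- $O(mn)$ for equal discounting factors;
- $\tilde O(mn+n^{3/2}m^{3/4})$ expected, in general.

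## 5 Applications

### 5.1 Nonlinear Discounting

In a deterministic decision process, every state $u$ has at least one action, and each action $e$ leads to a state $v$. Suppose that taking $e$ is worth $A_e(t)$ when the continuation is worth $t$. The function $A_e:\mathbb R\to\mathbb R$ is nondecreasing and $\lambda$-Lipschitz, with $\lambda<1$. It need not be convex or concave, so gains and losses may be discounted differently, or capped.

The value vector $\nu$ is the unique fixed point of $\mathcal T(y)_u=\max_eA_e(y_v)$. The usual bound for value iteration has a factor $1/(1-\lambda)$.

**Theorem 5.1** *Suppose $|A_e(0)|\le W$ with $W\ge1$, and the $A_e$ can be evaluated at unit cost. For $0<\delta<1$, the vector $\nu$ can be approximated within $2\delta$ in every coordinate using $m\log^{O(1)}\bigl(mW/(\delta(1-\lambda))\bigr)$ operations.*

**Proof.** Put $\omega=\delta(1-\lambda)$ and $f_e(t)=\lceil A_e(\omega t)/\omega\rceil$. These are MN-maps. An integer vector $X$ is a solution exactly when $\omega X\ge\mathcal T(\omega X)$, and this implies $\omega X\ge\nu$.

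The vector $X=\lceil(\nu+\delta)/\omega\rceil$ is a solution, since $\mathcal T(\omega X)\le\nu+\lambda(\delta+\omega)\le\nu+\delta$. So $\omega$ times the least solution lies between $\nu$ and $\nu+2\delta$. The bound $|\nu_u|\le W/(1-\lambda)$ supplies a box for Theorem 3.5. □

Affine maps $A_e$ give the real MD2-programs of [1].

### 5.2 Minimum Initial Credit

Let the edges of a digraph carry integer gains $c_e$ with $|c_e|\le W$, which are added to a counter. Let $E_v$ be the least initial value with which a given target can be reached from $v$ while the counter stays nonnegative. Cycles may be traversed repeatedly to accumulate credit. Computing $E_v$ decides coverability in one-dimensional vector addition systems with states. The algorithm of [6], which also allows real gains and a bounded counter, takes $O(mn+n^2\log n)$ time.

**Theorem 5.2** *For integer gains and an unbounded counter, all values $E_v$ can be computed deterministically in $m\log^{O(1)}(mW)$ time.*

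**Proof.** Delete the vertices that cannot reach the target. Then $0\le E\le nW$. For each edge $e$ from $v$ to $u$, impose the MN-constraint $x_v\ge\min(0,x_u+c_e)$. Require $-nW\le x\le0$, with $x=0$ at the target.

The vector $-E$ is a solution. Conversely, backward induction along any walk from $v$ to the target shows that every solution has $-x_v$ at most the credit needed for that walk. So $-E$ is the least solution, and Theorem 3.5 applies. □

## 6 Conclusions

Least integer solutions of monotonic nonexpansive two-variable systems can be found in nearly linear time, up to factors polylogarithmic in the range. For discounted constraints, finding the integer optimum is therefore nearly as cheap as finding a feasible point. In the strongly polynomial model with rounding, integrality adds only nearly linear time to the real problem.

Theorem 3.5 is weakly polynomial, and the bound of Theorem 4.4 does not include the computation of the real optimum. We have not tried to minimize the powers of the logarithms. It would be interesting to know whether the method extends to constraints that become active only above a threshold. These are not nonexpansive, and they would cover the bounded counters of [6].
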